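# A Short Proof of Error Inequality Under Competition in Data-Driven Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elzayn and Fish showed that competing firms that buy training data serve some consumer groups less accurately than others, and that the gap depends more steeply on market size than it does under monopoly. In this work, we give a short, self-contained proof of this result, including the existence and uniqueness of the equilibrium it describes. First, we obtain the error ratio from the known fact that rivals in a Tullock contest spend equal amounts. This also corrects the cost factor in the printed theorem. Then, we rule out every other level of investment with a one-line application of the weighted AM–GM inequality. This step is our contribution: it replaces the usual analysis of curvature and stationary points, and it treats increasing and decreasing returns together. Finally, we deduce an exact condition for existence, and uniqueness whenever that condition is strict.

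## 1 Introduction

As learned models have become commercial products, researchers have begun to ask how markets shape their accuracy and fairness, through competition for data [3], the production of data [1], and competition between classifiers [7]. Elzayn and Fish [4] study firms that buy data separately for each consumer group. Their main result (Theorem 2 of [4], which rests on their Lemma 2) is that a duopoly under proportional demand does not equalize errors. With learning rate $q$, a group's error scales as its market size to the power $-1/q$, against $-1/(q+1)$ under monopoly.

A full proof must locate the equilibrium, verify that neither firm gains by deviating, and exclude other equilibria. The game is a Tullock contest [12], so each task has a history. The equilibrium of the asymmetric two-player contest was found by Nti [10], and the shortest derivation we know, through equal spending, appears in Fan, Kuang and Lu [6, footnote 2]. Uniqueness follows from strategic equivalence to a zero-sum game [9], as in [5, 6]. Verification is the laborious task, because profit need not be concave in spending. The treatments we know study the shape of the payoff function and handle increasing returns separately [2, 10, 11]; see [8] for a recent account. The argument in [4] compares one stationary point with the endpoints, without excluding other stationary points.

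Our observation is that verification needs only the following line. If $p_i+p_j=1$ are the market shares, $r$ is the contest exponent, and $rp_j\le 1$, then for all $z>0$,

$$z^r=z^{rp_i}\cdot z^{rp_j}\le(p_j+p_iz^r)(1-rp_j+rp_jz).$$

Rearranged, this says that multiplying one's spending by $z$ never raises profit. The hypothesis $rp_j\le1$ says just that revenue covers spending. We have not seen this argument elsewhere.

We are specific about what is simplified. For the error ratio alone, assuming that an interior equilibrium exists, our proof is shorter than that of [4], but it is the calculation in [6] and does not improve on it. The gain over the contest literature is in the complete result, whose verification step now needs no derivatives, compactness, or cases. We first recall the model and the monopoly benchmark, then treat competition, and close with a discussion. No proof relies on a cited result.

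## 2 Modeling Framework

We use the model of [4]. Each consumer group $g$ has a market size $\mu_g>0$. Firm $i$ may *invest* in group $g$ by choosing an error $\epsilon_{gi}\in(0,1]$. It then pays a fixed cost $\phi_{gi}\ge0$ plus its *spending* on data,

$$x_{gi}=\gamma_{gi}/\epsilon_{gi}^{\,q},$$

where $\gamma_{gi}>0$ measures the cost of data and $q>0$ is the learning rate. As in the appendix of [4], the firm may instead *abstain*, accepting error $1$ at no cost. (If fixed costs are unavoidable, they affect no decision, and one should set $\phi_{gi}=0$ below.)

A firm with share $D_{gi}$ of group $g$ earns $\mu_gD_{gi}$ less its costs, summed over groups. Since there is no budget constraint, each group is a separate problem. *Equilibrium* means pure Nash equilibrium. An outcome is *interior* if every firm invests in every group with error below $1$.

## 3 Monopoly

The benchmark is a single firm facing linear demand $D_g=\alpha_g-\beta_g\epsilon_g$, with $0<\beta_g\le\alpha_g\le1$. At an interior optimum, the first-order condition reads $q\gamma_g/\epsilon_g^q=\mu_g\beta_g\epsilon_g$. Dividing the conditions for two groups gives the first theorem of [4].

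**Theorem 1** (Monopoly Benchmark [4])**.** *At every interior optimum, and for all groups $g,g'$,*

$$\frac{\epsilon_g}{\epsilon_{g'}}=\left(\frac{\mu_{g'}\beta_{g'}\gamma_g}{\mu_g\beta_g\gamma_{g'}}\right)^{\frac1{q+1}}.$$

The next section asks how this ratio changes when the firm has a rival.

## 4 Competition

Let there be two firms, and write $j$ for the rival of Firm $i$. Under proportional demand with competition exponent $\rho_g>0$,

$$D_{gi}=\frac{\epsilon_{gj}^{\rho_g}}{\epsilon_{gi}^{\rho_g}+\epsilon_{gj}^{\rho_g}}.$$

From the parameters alone, define

$$r_g=\frac{\rho_g}{q},\qquad p_{gi}=\frac{\gamma_{gj}^{r_g}}{\gamma_{gi}^{r_g}+\gamma_{gj}^{r_g}},\qquad s_g=r_g\mu_g\,p_{g1}p_{g2},\qquad \epsilon^*_{gi}=\left(\frac{\gamma_{gi}}{s_g}\right)^{\frac1q}.\tag{1}$$

Lemma 1 identifies the last three quantities as the equilibrium shares, spending and errors. Its proof, like the remaining ones, is in the appendix.

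**Lemma 1** (Equal Spending)**.** *In every interior equilibrium, Firm $i$ spends $s_g$ on group $g$, holds the share $p_{gi}$, and has error $\epsilon^*_{gi}$.*

Dividing $\epsilon^*_{gi}$ by $\epsilon^*_{g'i}$ yields the main theorem.

**Theorem 2** (Duopoly Inequality)**.** *In every interior equilibrium, for each firm $i$ and all groups $g,g'$,*

$$\frac{\epsilon_{gi}}{\epsilon_{g'i}}=\left(\frac{\rho_{g'}\mu_{g'}}{\rho_g\mu_g}\right)^{\frac1q}\cdot F,\qquad\text{where}\quad F=\left(\frac{\gamma_{gi}}{\gamma_{g'i}}\cdot\frac{p_{g'1}\,p_{g'2}}{p_{g1}\,p_{g2}}\right)^{\frac1q}.$$

The factor $F$ does not involve market sizes, so these enter with exponent $1/q$ in place of $1/(q+1)$. For instance, suppose both firms have the monopolist's data costs and $\rho_g/\rho_{g'}=\beta_g/\beta_{g'}$. Then the duopoly ratio is the monopoly ratio raised to the power $(q+1)/q$, and any disparity grows.

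The hypotheses and the market-power factor are those of [4]. Our $F$ differs from the one printed there, which is incorrect in general; Appendix A.1 gives a counterexample.

It remains to decide when $\epsilon^*$ really is an equilibrium. At $\epsilon^*$, Firm $i$'s revenue less its spending in group $g$ is

$$\mu_gp_{gi}-s_g=\mu_gp_{gi}(1-r_gp_{gj}).\tag{2}$$

The key lemma says that if this one number is nonnegative, every other level of investment is worse.

**Lemma 2** (Breaking Even Suffices)**.** *Suppose that $\epsilon^*_{g1},\epsilon^*_{g2}<1$ and $\mu_gp_{gi}\ge s_g$. Against $\epsilon^*_{gj}$, Firm $i$ earns strictly more from group $g$ at $\epsilon^*_{gi}$ than by investing at any other error.*

Abstaining is therefore the only deviation left to check.

**Theorem 3** (Existence and Uniqueness)**.** *An interior equilibrium exists if and only if, for all $g$ and $i$,*

$$\gamma_{gi}<s_g\qquad\text{and}\qquad\mu_gp_{gi}-s_g-\phi_{gi}\ \ge\ \mu_g\frac{(\epsilon^*_{gj})^{\rho_g}}{1+(\epsilon^*_{gj})^{\rho_g}}.\tag{3}$$

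*If all these inequalities are strict, then $\epsilon^*$ is the only equilibrium, interior or otherwise. They are strict for all sufficiently large market sizes, provided that $r_gp_{gi}<1$ for all $g$ and $i$.*

Theorem 3 makes explicit the parameter range in Lemma 2 of [4], and it dispenses with the separate investment condition used there for uniqueness. The proviso holds for all costs when $\rho_g\le q$, and for sufficiently similar costs when $\rho_g<2q$. It cannot be dropped, since (3) forces (2) to be positive. In particular, no interior equilibrium exists if some $\rho_g\ge2q$, because one share is always at least $1/2$. The same threshold governs the classical contest [10].

## 5 Discussion

The proof shows why competition steepens the dependence on market size. A duopolist's spending $s_g$ is a fixed fraction of the market, because consumers respond only to relative error. A monopolist spends the fraction $\beta_g\epsilon_g/q$, which shrinks as its model improves. A growing group thus attracts data at a faster rate under competition.

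We have treated only proportional demand with two firms, and have not revisited the results of [4] on regulation. With more firms, spending is generally unequal. The inequality behind Lemma 2, however, uses only a firm's own share and the combined share of its rivals, so it may also be useful in larger markets.

## A Appendix

### A.1 The Printed Cost Factor

Theorem 2 of [4] states the cost factor as

$$\frac{(\gamma_{gi}^q+\gamma_{gj}^q)^{2/q}}{\gamma_{gi}^{1-1/q}\,\gamma_{g'j}^q}\Bigg/\frac{(\gamma_{g'i}^q+\gamma_{g'j}^q)^{2/q}}{\gamma_{g'i}^{1-1/q}\,\gamma_{g'j}^q}.$$

Take $q=2$, and in both groups let $\rho=1$, $\mu=800$ and $\phi=0$. Let both firms have $\gamma=4$ in group $g$ and $\gamma=1$ in group $g'$. Then $s_g=s_{g'}=100$, and the errors in (1) are $1/5$ and $1/10$. Each firm earns $300$ per group, while abstaining would earn $800/6$ and $800/11$ respectively. By Theorem 3 this is the unique equilibrium, and its error ratio is $2$.

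The printed formula gives $8$, or $1/2$ if its first $\gamma_{g'j}$ is read as $\gamma_{gj}$. The slip is algebraic: the first expression in Equation 5 of [4] agrees with our $\epsilon^*_{gi}$, and the conclusion about market size is unaffected.

### A.2 Deferred Proofs

Throughout, we fix a group and drop the subscript $g$.

*Proof of Lemma 1.* We follow the equal-spending calculation in [6]. We have $\epsilon_i\,\partial D_i/\partial\epsilon_i=-\rho D_1D_2$ and $\epsilon_i\,\partial x_i/\partial\epsilon_i=-qx_i$. So Firm $i$'s first-order condition is

$$x_i=r\mu D_1D_2.$$

The right side is the same for both firms. Hence $x_1=x_2$, that is, $(\epsilon_j/\epsilon_i)^q=\gamma_j/\gamma_i$. Then $D_i/D_j=(\epsilon_j/\epsilon_i)^\rho=(\gamma_j/\gamma_i)^r$, which gives $D_i=p_i$, $x_i=s$ and $\epsilon_i=\epsilon_i^*$. □

*Proof of Lemma 2.* By (1), at $\epsilon^*$ Firm $i$ spends $s$ and has share $p_i$. Any other investment spends $zs$ for some positive $z\ne1$. This multiplies $\epsilon_i^\rho$ by $z^{-r}$, so the share becomes $p_iz^r/(p_j+p_iz^r)$.

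The weighted AM–GM inequality states that $t^w\le1-w+wt$ for $t>0$ and $0\le w\le1$, strictly if $t\neq1$ and $0<w<1$. By (2), the hypothesis $\mu p_i\ge s$ means $rp_j\le1$. We may therefore take $(t,w)=(z^r,p_i)$ and $(t,w)=(z,rp_j)$ and multiply:

$$z^r=z^{rp_i}\cdot z^{rp_j}<(p_j+p_iz^r)\bigl(1+rp_j(z-1)\bigr).$$

Multiplying by $\mu p_i/(p_j+p_iz^r)$ and using $s=r\mu p_ip_j$ gives

$$\mu\,\frac{p_iz^r}{p_j+p_iz^r}-zs<\mu p_i-s.$$

Both choices incur the same fixed cost, so this is the claim. □

*Proof of Theorem 3.* By Lemma 1, the only possible interior equilibrium is $\epsilon^*$. The first inequality in (3) says that $\epsilon_i^*<1$, and the second says that Firm $i$ does not gain by abstaining. Both are therefore necessary. Conversely, (3) implies $\mu p_i\ge s$, so Lemma 2 excludes every remaining deviation.

For uniqueness we use the zero-sum idea of [5, 9]. If (3) is strict, then by Lemma 2 each $\epsilon_i^*$ is the unique best response to $\epsilon_j^*$. Let $a=(a_1,a_2)\ne\epsilon^*$ be any pair of actions, possibly involving abstention, and let $\pi_i$ denote Firm $i$'s profit. Since shares sum to one, $\pi_1+\pi_2$ always equals $\mu$ less the two firms' costs. Its sum over the profiles $a$ and $\epsilon^*$ thus equals its sum over $(\epsilon_1^*,a_2)$ and $(a_1,\epsilon_2^*)$. Rearranging,

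$$\bigl[\pi_1(\epsilon_1^*,a_2)-\pi_1(a)\bigr]+\bigl[\pi_2(a_1,\epsilon_2^*)-\pi_2(a)\bigr]=\bigl[\pi_1(\epsilon^*)-\pi_1(a_1,\epsilon_2^*)\bigr]+\bigl[\pi_2(\epsilon^*)-\pi_2(\epsilon_1^*,a_2)\bigr].$$

The right side is positive. So at $a$, some firm $i$ gains by switching to $\epsilon_i^*$, and $a$ is not an equilibrium.

Finally, suppose $rp_1,rp_2<1$ and let $\mu\to\infty$ with the other parameters fixed. Then $s\to\infty$ and $\epsilon_1^*,\epsilon_2^*\to0$, so the first inequality in (3) eventually holds. After division by $\mu$, the left side of the second tends to $p_i(1-rp_j)>0$ and its right side tends to $0$. Hence it too is eventually strict. □
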